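# Frank-Wolfe Stationarity from $\tilde O(1/\epsilon^2)$ Samples on Domains of Small Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which feasible sets $O(1/\epsilon^2)$ samples, reused at will, are enough to bring the Frank-Wolfe gap of a *nonconvex* stochastic problem below $\epsilon$. Our answers are in terms of the Gaussian width $w$ of the set. The main result is a method that needs $\tilde O(w^2/\epsilon^2)$ samples when the losses are merely Lipschitz and their mean is smooth. On polytopes with polynomially many vertices this is optimal up to logarithms. In comparison, the known bound for stochastic Frank-Wolfe is $O(1/\epsilon^4)$, and we show that exact empirical risk minimization can need $\Omega(1/\epsilon^4)$. Our method solves logarithmically many global subproblems; a second method uses only linear optimization and needs $O(w/\epsilon^3)$ samples. Finally, for smooth losses we determine up to constants, for every domain and sample size, how far the empirical gap can understate the true one.

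## 1 Introduction

This paper concerns the problem

$$\min_{x\in\Omega}\ F(x):=\mathbb E_z[f(x,z)],\tag{1}$$

where $\Omega\subset\mathbb R^d$ is *convex* and *compact*, and neither $F$ nor $f$ need be convex. The goal is a point whose Frank-Wolfe (FW) gap is at most $\epsilon$.

Reddi et al. (2016) gave two approaches to (1). Their SFW algorithm takes a fresh minibatch at every step and consumes $O(1/\epsilon^4)$ samples. Their SVFW-S and SAGAFW-S algorithms, meant for smooth losses, draw only $O(1/\epsilon^2)$ samples, once, and run a finite-sum method on the sample average. The second budget is remarkable, because that many samples are needed even when $F$ is linear.

The argument for this budget applies a concentration bound for a fixed point to iterates that depend on the sample. We show that both algorithms can in fact end with a constant gap. Our example, however, needs a polytope with exponentially many vertices, whereas FW methods are typically run on sets such as the simplex or the $\ell^1$-ball. This suggests a question about the domain: *on which sets $\Omega$ is the budget of $1/\epsilon^2$ samples sufficient, and must the losses be smooth?*

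**Main Contributions.** Let $w$ be the Gaussian width of $\Omega$. Figure 1 lists the bounds.

- We propose a *tolled* Frank-Wolfe method (TFW) that needs $\tilde O(w^2/\epsilon^2)$ samples under the assumptions of SFW. The losses need not be smooth, and the smoothness of $F$ enters only through logarithms. For linear predictors, the diameter of $\Omega$ can replace $w$.
- The bound is nearly optimal on polytopes with polynomially many vertices, where exact empirical risk minimization (ERM) can need $\Omega(1/\epsilon^4)$ samples. The output of TFW is also $\epsilon$-optimal, and this joint guarantee is nearly minimax on *every* domain once the smoothness constant is polynomially large.
- TFW globally minimizes sample averages, so its guarantee is statistical and not computational. With linear optimization alone, a noisy method (NFW) needs $O(w/\epsilon^3)$ samples.
- For smooth losses, we characterize the worst-case error of the reduction to finite sums on every domain. This restores the guarantee of SVFW-S on polytopes, up to a logarithm of the number of vertices.

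### 1.1 Related Work

With smooth losses, recursive variance reduction lowers the cost of SFW to $O(1/\epsilon^3)$ (Yurtsever et al., 2019; Shen et al., 2019). Arjevani et al. (2023) proved that the exponents 4 and 3 are optimal for unconstrained problems. Buzaglo and Kornowski (2026) proved that the exponent 4 is optimal for the FW gap among zero-respecting methods. These lower bounds restrict access to each sample. The last one is set on a high-dimensional Euclidean ball, which has large width.

When samples can be reused, uniform convergence gives stationarity guarantees with $\tilde O(d/\epsilon^2)$ samples under various assumptions (Mei et al., 2018; Davis and Drusvyatskiy, 2022; Kornowski et al., 2025). On the $\ell^1$-ball, our bounds have $\log d$ in place of $d$. Foster et al. (2018) obtained dimension-free uniform convergence of gradients for smooth linear models, and showed that it fails for nonsmooth ones. For weakly convex linear models, Davis and Drusvyatskiy (2022) gave dimension-free bounds corresponding to $1/\epsilon^4$ samples.

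TFW has two main precedents. Foster et al. (2019) used the recursive regularization of Allen-Zhu (2018) to make the sample complexity of *convex* problems logarithmic in the smoothness. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) trap stationary points of noiseless functions in shrinking boxes; see also Zhou et al. (2025). Our invariant is of their kind, and goes back to Ekeland (1974). What we add is to measure distance by the FW step size, which makes the statistical error shrink in proportion to the trap.

NFW adapts private Frank-Wolfe methods (Talwar et al., 2014; Wang and Xu, 2019), and its analysis uses the principle that privacy implies generalization (Dwork et al., 2015). Our overfitting examples borrow from Feldman (2016) the idea of providing one location for each pattern of the sample.

| Algorithm | Losses | Samples | Subproblems |
|---|---|---|---|
| SFW | Lipschitz | $O(1/\epsilon^4)$ | $O(1/\epsilon^2)$ linear |
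| ERM (Theorem 3) | Lipschitz | $\Omega(1/\epsilon^4)$ | one global |
| TFW (Corollary 1) | Lipschitz | $\tilde O(w^2/\epsilon^2)$ | $O(\log(1/\epsilon))$ global |
| NFW (Corollary 4) | Lipschitz | $O(w/\epsilon^3)$ | $O(1/\epsilon^2)$ linear |
| Yurtsever et al. (2019) | smooth | $O(1/\epsilon^3)$ | $O(1/\epsilon^2)$ linear |
| SVFW on one sample set (Corollary 5) | smooth | $O(w^2/\epsilon^2)$ | $O(1/\epsilon^2)$ linear |

Figure 1: Distinct samples needed for an expected FW gap of $\epsilon$. The mean $F$ is smooth in every row. Only the dependence on $w$ and $\epsilon$ is shown. The lower bound for ERM holds with $w^2=O(\log(1/\epsilon))$.

## 2 Preliminaries

The norm is Euclidean, $D>0$ is the diameter of $\Omega$, and $F^*=\min_\Omega F$. The letters $c,C$ denote positive universal constants. All choices of minimizers are taken to be measurable.

In the *Lipschitz setting*, $\|\nabla f(x,z)\|\le G$ for all $x\in\Omega$ and all $z$, and $F$ is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz on $\Omega$. In the *smooth setting*, each $f(\cdot,z)$ is $L$-smooth as well.

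**Convergence criteria.** The FW gap is

$$\mathcal G(x)=\max_{v\in\Omega}\langle\nabla F(x),x-v\rangle,\tag{2}$$

and a random point $x$ is *$\epsilon$-accurate* if $\mathbb E[\mathcal G(x)]\le\epsilon$. Both $\mathcal G$ and $F-F^*$ are at most $GD$, so we assume $\epsilon\le GD$. We write $\hat F$ for a sample average of losses and $\hat{\mathcal G}$ for its gap.

**Oracle model.** An algorithm draws i.i.d. samples $z_i$ and may evaluate $f(\cdot,z_i)$ and its gradient as often as it likes. Its *sample complexity* is the number of draws needed for an $\epsilon$-accurate point. Its *LO complexity* is the number of linear functions it minimizes over $\Omega$. The notation $\tilde O$ hides logarithms of the accuracy, the sample size and the problem constants, but no dependence on $d$.

**Gaussian width.** For $\xi\sim\mathcal N(0,I_d)$, let $w(S)=\mathbb E\sup_{x\in S}\langle\xi,x\rangle$. For an integer $B\ge1$, put

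$$w=w(\Omega),\qquad w_B=\sup\{w(S):S\subset\Omega,\ |S|\le2^B\}.$$

Then $D/\sqrt{2\pi}\le w_B\le w$. A polytope with $N$ vertices has $w\le D\sqrt{2\log N}$, and the unit trace-norm ball of $m\times m$ matrices has $w\le2\sqrt m$.

**Stochastic FW.** Our baseline is the following result.

**Theorem 1** (Reddi et al., 2016). *In the Lipschitz setting, SFW has sample complexity $O(1/\epsilon^4)$ and LO complexity $O(1/\epsilon^2)$.*

## 3 Algorithms

This section treats the Lipschitz setting. We abbreviate an FW step by $[x,v]_\gamma=x+\gamma(v-x)$.

### 3.1 Tolled Frank-Wolfe

With $b$ samples, the values of $F$ can be estimated uniformly to within about $Gw/\sqrt b$. To deduce a gap of $\epsilon$ from suboptimality alone, one needs suboptimality of order $\epsilon^2$, which again costs $1/\epsilon^4$ samples.

We therefore localize. Euclidean balls are of little use here: the points of the unit $\ell^1$-ball within distance $r$ of the origin have width $\Omega(1)$ as long as $d\ge r^{-2}$. In contrast, the points reachable from $x$ by an FW step of size at most $r$ form the set $x+r(\Omega-x)$, whose width is exactly $rw$.

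Algorithm 1 shrinks the permitted step geometrically. It also charges a toll per unit of step size, which rises just fast enough that the forbidden steps would not have been worth taking.

---

**Algorithm 1:** TFW$(x_0,T,b,q,\eta)$

1. **Input:** $x_0\in\Omega$, iterations $T\ge1$, minibatch size $b$, ratio $q>1$, tolerance $\eta>0$
2. **for** $t=0$ **to** $T-1$ **do**
3. &emsp;Draw $b$ fresh samples and let $\hat F_t$ be their average loss
4. &emsp;Let $(\gamma_t,v_t)$ minimize $\hat F_t([x_t,v]_\gamma)+tq\eta\gamma$ over $\gamma\in[0,q^{-t}]$ and $v\in\Omega$
5. &emsp;$x_{t+1}=[x_t,v_t]_{\gamma_t}$
6. **end for**
7. **Output:** $x_T$

---

Our main result is the following. Its first part does not require differentiability.

**Theorem 2.** *Let every $f(\cdot,z)$ be $G$-Lipschitz on $\Omega$, let $\delta\in(0,1)$, and suppose that*

$$\eta\ge CG\,\frac{w_b+D\sqrt{\log(T/\delta)}}{\sqrt b}.\tag{3}$$

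*With probability at least $1-\delta$, there is a point $\bar x\in\Omega$ with $\|\bar x-x_T\|\le Dq^{-T}$ such that*

$$F([\bar x,v]_\tau)\ge F(\bar x)-Tq\eta\,\tau\qquad\text{for all }v\in\Omega,\ \tau\in[0,1].\tag{4}$$

*If $F$ is $L$-smooth, then on the same event*

$$\max\{\mathcal G(x_T),\,F(x_T)-F^*\}\le Tq\eta+(GD+LD^2)\,q^{-T}.\tag{5}$$

*Proof.* Put $r_t=q^{-t}$, $\lambda_t=tq\eta$ and $\Omega_t=x_t+r_t(\Omega-x_t)$. By convexity, $\Omega_t$ contains every point considered in line 4.

The map $v\mapsto f([x_t,v]_{r_t},z)$ is $Gr_t$-Lipschitz, and the samples of iteration $t$ are independent of $x_t$. Apply Lemma 2 conditionally on $x_t$ and take a union bound. With probability at least $1-\delta$, for every $t<T$,

$$\big|(\hat F_t-F)(y)-(\hat F_t-F)(y')\big|\le\omega_t:=\eta r_t\qquad\text{for all }y,y'\in\Omega_t.\tag{6}$$

We work on this event. For the analysis only, append an iteration $t=T$ that uses $\hat F_T=F$. It satisfies the inequality in (6) with $\omega_T:=0$. Let $\bar x=x_{T+1}$, so that $\|\bar x-x_T\|\le Dr_T$.

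We prove by induction on $t=0,\dots,T$ that

$$F(x_{t+1})\le F([x_{t+1},v]_\tau)+\lambda_t\tau+\omega_t\qquad\text{for all }v\in\Omega,\ \tau\in[0,1].\tag{7}$$

We first show that the cap on the step size is harmless:

$$F(x_{t+1})+\lambda_t\gamma_t\le F([x_t,v']_\gamma)+\lambda_t\gamma+\omega_t\qquad\text{for all }v'\in\Omega,\ \gamma\in[0,1].\tag{8}$$

For $\gamma\le r_t$, this follows from line 4 and (6). That covers all $\gamma$ when $t=0$. If $t\ge1$ and $\gamma>r_t$, then $\omega_{t-1}=q\eta r_t\le q\eta\gamma$, and the induction hypothesis gives

$$F(x_t)\le F([x_t,v']_\gamma)+\lambda_{t-1}\gamma+q\eta\gamma=F([x_t,v']_\gamma)+\lambda_t\gamma.$$

Combining this with the case $\gamma=0$ of (8) proves (8) in general.

Next, two consecutive FW steps make a single FW step:

$$[x_{t+1},v]_\tau=(1-\tau)(1-\gamma_t)x_t+(1-\tau)\gamma_tv_t+\tau v=[x_t,v']_\gamma.$$

Here $v'$ is a convex combination of $v_t$ and $v$, and $\gamma=\gamma_t+\tau-\tau\gamma_t\le\gamma_t+\tau$. Substituting this pair in (8) and cancelling $\lambda_t\gamma_t$ yields (7). The case $t=T$ of (7) is (4).

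Taking $\tau=1$ in (4) gives $F(\bar x)-F^*\le Tq\eta$. Since $F$ is $G$-Lipschitz, the bound on $F(x_T)-F^*$ follows. If $F$ is smooth, dividing (4) by $\tau$ and letting $\tau\to0$ gives $\mathcal G(\bar x)\le Tq\eta$. Finally, for $v\in\Omega$,

$$\langle\nabla F(x_T),x_T-v\rangle=\langle\nabla F(\bar x),\bar x-v\rangle+\langle\nabla F(\bar x),x_T-\bar x\rangle+\langle\nabla F(x_T)-\nabla F(\bar x),x_T-v\rangle.$$

The three terms are at most $Tq\eta$, $GDr_T$ and $LD^2r_T$, which proves (5). $\square$

**Corollary 1.** *In the Lipschitz setting, let $M=GD+LD^2$ and $T=\lceil\log_2(4M/\epsilon)\rceil$. TFW achieves $\mathbb E\max\{\mathcal G(x_T),F(x_T)-F^*\}\le\epsilon$ with*

$$O\!\left(\frac{G^2(w^2+D^2T)\,T^3}{\epsilon^2}\right)$$

*samples. On a polytope with $N$ vertices, this is $\tilde O(G^2D^2\log N/\epsilon^2)$.*

*Proof.* Take $q=2$, $\eta=\epsilon/(8T)$, $\delta=\epsilon/(2GD)$, and the least $b$ satisfying (3). The right side of (5) is at most $\epsilon/2$, and the failure event contributes at most $\delta GD=\epsilon/2$. Since $w_b\le w$ and $\log(T/\delta)=O(T)$, the total $Tb$ has the stated order. $\square$

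A few iterations already help. For fixed $T$, the choices $q=(4M/\epsilon)^{1/T}$ and $\eta=\epsilon/(4Tq)$ give sample complexity $\tilde O(w^2/\epsilon^{2+2/T})$. The exponents for $T=1,2,3$ are $4$, $3$ and $8/3$.

The width enters the proof only through (6), so structure in the loss can take its place.

**Corollary 2.** *Suppose $f(x,z)=\phi(\langle a(z),x\rangle,z)$, where $\|a(z)\|\le1$ and $\phi(\cdot,z)$ is $G$-Lipschitz, and let $F$ be $L$-smooth. Then Corollary 1 holds on every $\Omega$ with $D$ in place of $w$.*

*Proof.* Condition on $x_t$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) bound the expected supremum of the left side of (6) by

$$4G\,\mathbb E\sup_{y\in\Omega_t}\Big\langle\frac1b\sum_is_ia(z_i),\,y-x_t\Big\rangle\le\frac{4GDr_t}{\sqrt b},$$

where the $s_i$ are independent uniform signs. The concentration step of Lemma 2 and the rest of the proof are unchanged. $\square$

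Smoothness of $F$ can also be dropped. Let $\partial_\alpha F(x)$ be the convex hull of the Clarke subgradients at points within distance $\alpha$ of $x$. The Goldstein FW gap is $\mathcal G_\alpha(x)=\min_{g\in\partial_\alpha F(x)}\max_{v\in\Omega}\langle g,x-v\rangle$. Buzaglo and Kornowski (2026) make it at most $\epsilon$ with $O(1/(\alpha\epsilon^3))$ stochastic gradients.

**Corollary 3.** *If every $f(\cdot,z)$ is $G$-Lipschitz on $\mathbb R^d$, then TFW achieves $\mathbb E[\mathcal G_\alpha(x_T)]\le\epsilon$ with the sample bound of Corollary 1, where now $T=\lceil\log_2(D/\alpha+4GD/\epsilon)\rceil$.*

*Proof.* Choose $q,\eta,\delta,b$ as in Corollary 1. By (4), the Clarke directional derivative at $\bar x$ along each $v-\bar x$ is at least $-\epsilon/4$. The minimax theorem gives a Clarke subgradient $g$ at $\bar x$ with $\max_v\langle g,\bar x-v\rangle\le\epsilon/4$. Since $\|g\|\le G$ and $\|\bar x-x_T\|\le\min\{\alpha,\epsilon/(4G)\}$, we obtain $\mathcal G_\alpha(x_T)\le\epsilon/2$. The failure event adds at most $\epsilon/2$. $\square$

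### 3.2 Optimality of TFW

One might suspect that the gain over SFW comes from global minimization alone. The next result rules this out. We use the bump function

$$\psi_\rho(x)=\frac\rho2\left(1-\|x\|^2/\rho^2\right)_+^2,$$

which is $1$-Lipschitz and $(4/\rho)$-smooth, and vanishes for $\|x\|\ge\rho$.

**Theorem 3.** *For every $B\ge1$ there is a problem in the Lipschitz setting, with $G=2$ and $L=1$, on a polytope with $32B$ vertices and diameter $\sqrt8$, with the following property. With probability at least $1-1/e$ over $B$ samples, every global minimizer of $\hat F$ has gap at least $B^{-1/4}/20$.*

*Proof.* Let $N=8B$ and $\Omega=[-1,1]\times\{y\in\mathbb R^N:\|y\|_1\le1\}$, and write $x=(a,y)$. By the Varshamov-Gilbert bound, there are $2^B$ points $y^j\in\{\pm1/N\}^N$, any two of which differ in at least $B$ coordinates. They are at least $2\rho$ apart, where $\rho=1/(8\sqrt B)$.

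Set $\theta=\sqrt\rho/2$. For $z$ uniform on $\{\pm1\}^{2^B}$, define

$$f(x,z)=\frac{a^2}2-\sum_jz_j\,\psi_\rho\big(x-(\theta,y^j)\big).$$

The bumps do not overlap, so $\|\nabla f\|\le2$. Moreover, $F(x)=a^2/2$.

With probability $1-(1-2^{-B})^{2^B}\ge1-1/e$, some $j$ has $z_j=1$ in every sample. Then $\hat F(\theta,y^j)=\rho/8-\rho/2<0$, while $\hat F\ge0$ outside the bumps. Every minimizer therefore has $a\ge\theta-\rho\ge B^{-1/4}/20$, and its gap is $a(a+1)\ge a$. $\square$

We now turn to arbitrary algorithms, using standard testing arguments.

**Theorem 4.** *Fix any $\Omega$, $G$, $L$, and any algorithm that uses $B$ samples and outputs $\hat x\in\Omega$.*

*(a) Some problem in the smooth setting has $\mathbb E[\mathcal G(\hat x)]\ge GD/(16\sqrt B)$.*

*(b) If $L\ge2G\sqrt B/D$, some problem in the Lipschitz setting has*

$$\mathbb E[F(\hat x)-F^*]\ge\frac{c\,G\,w_B}{\sqrt B\,\log(2B)}.$$

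*Proof.* (a) Let $u$ be a unit vector along a diameter. Take $f(x,z)=Gz\langle u,x\rangle$, where $z$ is a sign with mean $\pm\theta$ and $\theta=1/(4\sqrt B)$. At every point, the gaps of the two problems sum to $G\theta D$. The two laws of the sample have Kullback-Leibler divergence $B\theta\log\frac{1+\theta}{1-\theta}\le1/6$, so their total variation distance is below $1/2$. One of the two expected gaps is therefore at least $G\theta D/4$.

(b) Take the points $p_j$ and radii $\rho_k$ of Lemma 1, and let $k\le B$ maximize $\rho_k\sqrt k$. By that lemma, it is enough to prove a lower bound of $cG\rho_k\sqrt{k/B}$. For $k\le2$ this follows from (a), because gap and suboptimality agree for linear $F$.

For $k\ge3$, set $\rho=\rho_k/2$, $\theta=\frac14\sqrt{k/B}$, and

$$f(x,z)=-G\sum_{j\le2^k}z_j\,\psi_\rho(x-p_j).$$

The signs $z_j$ are independent and uniform, except that $\mathbb E[z_J]=\theta$ for one hidden, uniformly random index $J$. Then $F=-G\theta\,\psi_\rho(\cdot-p_J)$. Since $\rho_k\sqrt k\ge\rho_1=D$, its smoothness constant is at most $8G\theta/\rho_k\le2G\sqrt B/D$.

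Given $J$, one sample has divergence at most $\theta^2$ from the uniform law. Hence the mutual information between $J$ and the $B$ samples is at most $k/16$. By Fano's inequality,

$$\mathbb P(\|\hat x-p_J\|<\rho)\le\frac{k/16+\log2}{k\log2}\le\frac12.$$

Outside this event the suboptimality equals $G\theta\rho/2=G\rho_k\sqrt{k/B}/16$. $\square$

Part (a) shows that Corollary 1 is tight up to logarithms on polytopes with polynomially many vertices. To compare with (b), run TFW on a budget of $B$ samples with $q=2$, $T=\lceil\log_2(2M\sqrt B/(GD))\rceil$, $b=\lfloor B/T\rfloor$, $\delta=1/(2\sqrt B)$, and equality in (3). Theorem 2 bounds both expected errors by $\tilde O(Gw_B/\sqrt B)$; if $B<T$, the trivial bound $GD$ does so. Thus, in the range of (b) and on every domain, asking for stationarity in addition to low risk costs only logarithmic factors.

### 3.3 Noisy Frank-Wolfe

Part of the saving survives when only linear subproblems can be solved. Algorithm 2 keeps one sample set throughout, and perturbs each LO call so that no single sample has much influence on the iterates.

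---

**Algorithm 2:** NFW$(x_0,T,B,\gamma,\sigma)$

1. **Input:** $x_0\in\Omega$, iterations $T$, sample size $B$, step size $\gamma$, noise level $\sigma$
2. Draw $z_1,\dots,z_B$ and let $\hat F$ be their average loss
3. **for** $t=0$ **to** $T-1$ **do**
4. &emsp;Draw $\xi_t\sim\mathcal N(0,I_d)$ and let $v_t$ minimize $\langle\nabla\hat F(x_t)+\sigma\xi_t,v\rangle$ over $\Omega$
5. &emsp;$x_{t+1}=[x_t,v_t]_\gamma$
6. **end for**
7. **Output:** a uniformly random $x_a$ among $x_0,\dots,x_{T-1}$

---

**Theorem 5.** *In the Lipschitz setting, Algorithm 2 with $\gamma=1/\sqrt T$ and $\sigma^2=2G^2D\sqrt T/(Bw)$ satisfies*

$$\mathbb E[\mathcal G(x_a)]\le\frac{F(x_0)-F^*+LD^2/2}{\sqrt T}+2G\sqrt{\frac{2Dw\sqrt T}{B}}.$$

*Proof.* Let $\bar v(x)$ attain the maximum in (2). Smoothness of $F$ gives

$$F(x_{t+1})\le F(x_t)-\gamma\mathcal G(x_t)+\gamma\langle\nabla F(x_t),v_t-\bar v(x_t)\rangle+\frac{LD^2\gamma^2}2.\tag{9}$$

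Let $Y$ be the sequence of perturbed gradients, which determines all iterates. Define

$$\ell(Y,z)=\langle\nabla f(x_t,z),v_t-\bar v(x_t)\rangle\in[-GD,GD].$$

By line 4 and the independence of $\xi_t$ and $x_t$,

$$\frac1B\sum_i\mathbb E[\ell(Y,z_i)]\le\sigma\,\mathbb E\langle\xi_t,\bar v(x_t)-v_t\rangle\le\sigma w.$$

Let $Y^{(i)}$ be the sequence obtained when $z_i$ is replaced by an independent copy. The replacement changes $\nabla\hat F$ by at most $2G/B$ at every point. Given all the samples, the chain rule bounds the divergence between the laws of $Y$ and $Y^{(i)}$ by $2TG^2/(B\sigma)^2$. By Pinsker's inequality, their total variation distance is at most $G\sqrt T/(B\sigma)$.

Since $Y^{(i)}$ is distributed as $Y$ and is independent of $z_i$,

$$\mathbb E\langle\nabla F(x_t),v_t-\bar v(x_t)\rangle=\frac1B\sum_i\mathbb E[\ell(Y^{(i)},z_i)]\le\sigma w+\frac{2G^2D\sqrt T}{B\sigma}.$$

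Insert this in (9), sum over $t$, divide by $\gamma T$, and substitute the parameters. $\square$

**Corollary 4.** *NFW has sample complexity $O(w/\epsilon^3)$ and LO complexity $O(1/\epsilon^2)$.*

*Proof.* Take $T=\Theta(1/\epsilon^2)$ and $B=\Theta(w\sqrt T/\epsilon^2)$ in Theorem 5. $\square$

## 4 Reduction to Finite Sums in the Smooth Setting

We return to the proposal of drawing $B$ samples and handing $\hat F$ to a finite-sum solver. A guarantee on $\hat{\mathcal G}$ transfers to $\mathcal G$, whatever the solver, up to the error

$$U_B(\Omega)=\sup\ \mathbb E\Big[\sup_{x\in\Omega}\big(\mathcal G(x)-\hat{\mathcal G}(x)\big)\Big].$$

The outer supremum is over all problems in the smooth setting. The upper bound below is a direct application of generic chaining. The lower bound shows that no domain does better, even though the noise is constrained to be a gradient field.

**Theorem 6.** *For every $\Omega$ and $B$, we have $U_B(\Omega)\le CD(G+Lw_B)/\sqrt B$. If $G\ge LD$, then also $U_B(\Omega)\ge cD(G+Lw_B)/\sqrt B$.*

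*Proof.* At every point, $|\mathcal G-\hat{\mathcal G}|\le D\|\nabla F-\nabla\hat F\|$. At one fixed point, this norm has expectation at most $G/\sqrt B$. Lemma 2 with $h=\nabla f$ then gives the upper bound.

For the lower bound, translate $\Omega$ so that a diameter has endpoints $\pm Du/2$ with $\|u\|=1$. Then $|\langle u,x\rangle|\le D/2$ on $\Omega$.

First take $f(x,s)=\frac G2(1-s)\langle u,x\rangle$ with a uniform sign $s$. If $\bar s$ is the sample mean, then $\sup_x(\mathcal G-\hat{\mathcal G})=GD\,\bar s_+/2$. Khintchine's inequality gives

$$U_B(\Omega)\ge\frac{GD}{4\sqrt{2B}}.\tag{10}$$

Next, fix $S\subset\Omega$ with $|S|\le2^B$, and put

$$S'=\{\tfrac12(x-\langle u,x\rangle u):x\in S\}.$$

The point $-\langle u,x\rangle u$ lies on the diameter, so $S'\subset\Omega\cap u^\perp$ by convexity. Also, $w(S)\le2w(S')+D/2$. Lemma 3 supplies $1$-Lipschitz functions $h_1,\dots,h_B$ on $S'$ with

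$$\mathbb E\max_{x\in S'}\sum_js_jh_j(x)\ge\sqrt B\,\big(c\,w(S)-CD\big),\tag{11}$$

where the $s_j$ are independent uniform signs. Subtracting constants, we may assume that all $h_j$ vanish at a common point of $S'$. Then $|h_j|\le D$.

Prescribe the value $0$ and the gradient $h_j(x)u$ at each $x\in S'$. Because $S'\subset u^\perp$, the condition of Lemma 4 reduces to $|h_j(x)-h_j(y)|\le\|x-y\|$. These data therefore extend to a $1$-smooth function $\varphi_j$. Its gradient vanishes at a point of $\Omega$, so $\|\nabla\varphi_j\|\le D$ on $\Omega$.

For $(j,s)$ uniform on $\{1,\dots,B\}\times\{\pm1\}$, let

$$f(x,(j,s))=\frac G2\langle u,x\rangle-\frac L2\,s\,\varphi_j(x).$$

This problem is in the smooth setting because $LD\le G$. Let $\zeta_j$ be the sum of the signs drawn together with index $j$, and let $\bar h=\frac1B\sum_j\zeta_jh_j$. On $S'$ we have $\nabla F=Gu/2$ and $\nabla\hat F=(G-L\bar h)u/2$, with $G-L\bar h\ge0$. Hence $\mathcal G-\hat{\mathcal G}=LD\bar h/4$ on $S'$.

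The vector $(\zeta_j)$ has the law of $(s_j|\zeta_j|)$ with fresh uniform signs. The numbers $\mathbb E|\zeta_j|$ are all equal, and are at least the probability $(1-1/B)^{B-1}\ge1/e$ that $j$ is drawn exactly once. Jensen's inequality over the magnitudes, followed by (11), yields

$$U_B(\Omega)\ge\frac{LD}{4e\sqrt B}\big(c\,w(S)-CD\big).$$

Take the supremum over $S$. Adding a large multiple of (10) absorbs the negative term, since $LD\le G$. $\square$

**Corollary 5.** *In the smooth setting, let $B\ge CD^2(G+Lw)^2/\epsilon^2$. Any solver that achieves $\mathbb E[\hat{\mathcal G}(x)]\le\epsilon/2$ returns an $\epsilon$-accurate point. On a polytope with $N$ vertices, SVFW does so with $B=O(\log N/\epsilon^2)$ samples, $O(B+B^{2/3}/\epsilon^2)$ gradient evaluations and $O(1/\epsilon^2)$ LO calls.*

*Proof.* The first claim follows from Theorem 6. For the second, SVFW reaches expected gap $\epsilon$ on a sum of $n$ smooth terms with $O(n+n^{2/3}/\epsilon^2)$ gradient evaluations and $O(1/\epsilon^2)$ LO calls (Reddi et al., 2016, Corollary 2). The initial suboptimality of $\hat F$ is at most $GD$. $\square$

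Theorem 6 concerns the worst point of $\Omega$. The original algorithms can actually move to such a point, so Theorem 5 of Reddi et al. (2016) does not hold without a condition on the domain.

**Theorem 7.** *For each $T$ there is a problem in the smooth setting, with $G=6$, $L=8$, $D=\sqrt6$ and $F(x_0)-F^*=1/2$, on which SVFW-S and SAGAFW-S, run with $B=T$ and $\gamma=\Theta(1/\sqrt T)$, have expected gap at least $1/(2e)-o(1)$ as $T\to\infty$.*

*Proof.* Let $N=2^B$, $\Omega=[-1,1]\times\operatorname{conv}\{0,e_1,\dots,e_N\}$ and $x_0=0$. For $z$ uniform on $\{\pm1\}^N$, put

$$f((a,y),z)=-\frac a2-\frac{\langle z,y\rangle}{\sqrt N}+a\sum_j(1-z_j)y_j^2.$$

Then $F(a,y)=a(\|y\|^2-1/2)$, and the stated constants follow by direct calculation.

With probability $(1-1/N)^{N-1}\ge1/e$, exactly one $j$ has $z_j=1$ in every sample. On this event, every sampled loss has a constant gradient along the segment from $0$ to $(1,e_j)$. While the iterates stay on that segment, both variance reduced estimators equal $\nabla\hat F(0)$. The unique linear minimizer of this vector is $(1,e_j)$. By induction, $x_t=\tau_t(1,e_j)$ with $\tau_t=1-(1-\gamma)^t$.

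For $t\ge3/\gamma$ we have $\tau_t\ge0.9$. Testing (2) with $v=(-1,\tau_te_j)$ gives

$$\mathcal G(x_t)\ge(\tau_t^2-1/2)(1+\tau_t)\ge1/2.$$

The output is a uniformly random iterate, and $3/\gamma=o(T)$. $\square$

## 5 Discussion

Our results count samples, and the savings are paid for in computation. Line 4 of TFW is intractable in general, and NFW evaluates $O(w/\epsilon^5)$ gradients, which is more than SFW does. For smooth losses, Corollary 5 reaches the $1/\epsilon^2$ budget with polynomially many oracle calls. We do not know whether this is possible for Lipschitz losses, even on the simplex.

We showed that the truncated width $w_B$ is the right parameter for the reduction to finite sums and, for large $L$, for the joint goal of low risk and small gap. For the gap alone, our bounds match only when $w/D$ is polylogarithmic. On wider sets with moderate $L$, one can do better than $w^2/\epsilon^2$. By Lemma 2, ERM on $b$ samples has expected suboptimality $\Delta=O(w/\sqrt b)$. From there, SFW needs $O(1+\Delta/\epsilon^2)$ minibatches of size $O(1/\epsilon^2)$. Balancing the two costs gives $O(w^{2/3}/\epsilon^{8/3})$ samples, which is smaller once $w^2>1/\epsilon$. The optimal dependence on $w$ in that range is not settled here.

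Finally, the choice of criterion matters to our argument. The FW gap is the rate of descent per unit of step size, and step sizes obey a triangle inequality; up to the change $\gamma\mapsto-\log(1-\gamma)$, they define the Funk metric of $\Omega$. The balls of this metric are scaled copies of $\Omega$. This is why a bound on the width of the whole domain remains useful at every scale.

# Appendix

The first lemma relates $w_B$ to packings. Let $p_1,p_2$ be the endpoints of a diameter of $\Omega$, and let each later $p_j$ be a point of $\Omega$ farthest from its predecessors. Let $\rho_k$ be the least distance between two of the first $2^k$ points. Then $\rho_1=D$, and every point of $\Omega$ is within $\rho_k$ of one of these $2^k$ points.

**Lemma 1.** *With $A=\max_{1\le k\le B}\rho_k\sqrt k$, we have $cA\le w_B\le CA\log(2B)$.*

*Proof.* The first inequality is Sudakov's minoration. For the second, let $S\subset\Omega$ have at most $2^B$ points, and let $\mathcal N(r)$ be the number of balls of radius $r$ needed to cover it. Always $\log\mathcal N(r)\le B$. For $A/\sqrt B\le r\le D$, taking $k=\lceil A^2/r^2\rceil$ and using $A\ge D$ gives $\log\mathcal N(r)\le2A^2/r^2$. Now apply Dudley's bound $w(S)\le C\int_0^D\sqrt{\log\mathcal N(r)}\,dr$. $\square$

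The next two proofs use the following facts about a finite set $S\subset\mathbb R^d$ (Talagrand, 2021, Chapter 2).

*Comparison.* If $\mathbb P(|X_x-X_y|\ge t)\le2\exp(-t^2/(2\kappa^2\|x-y\|^2))$ for all distinct $x,y\in S$ and all $t>0$, then $\mathbb E\max_{x,y}|X_x-X_y|\le C\kappa\,w(S)$.

*Growth.* Let $\Phi\ge0$ be a nondecreasing function on the nonempty subsets of $S$, and let $\kappa>0$. Suppose that

$$\Phi\Big(\bigcup_lA_l\Big)\ge\kappa r\sqrt k+\min_l\Phi(A_l)$$

whenever $k\ge2$ is a power of two, $y_1,\dots,y_{2^k}\in S$ are pairwise at least $r>0$ apart, and each nonempty $A_l\subset S$ lies within $r/16$ of $y_l$. Then $w(S)\le C(\Phi(S)/\kappa+\operatorname{diam}S)$.

**Lemma 2.** *Let $h(\cdot,z):\Omega\to\mathbb R^m$ be $K$-Lipschitz for every $z$. For i.i.d. samples $z_1,\dots,z_b$, put*

$$R(x)=\frac1b\sum_ih(x,z_i)-\mathbb E[h(x,z)],\qquad Z=\sup_{x,y\in\Omega}\|R(x)-R(y)\|.$$

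*Then $\mathbb E[Z]\le CKw_b/\sqrt b$. Moreover, $Z\le\mathbb E[Z]+KD\sqrt{2\log(1/\delta)/b}$ with probability at least $1-\delta$.*

*Proof.* Let $S=\{p_1,\dots,p_{2^b}\}$ and $X_x=\|R(x)-R(p_1)\|$. Since $R$ is $2K$-Lipschitz,

$$Z\le2\max_{x\in S}X_x+4K\rho_b,$$

and $\rho_b\le Cw_b/\sqrt b$ by Lemma 1.

The vector $R(x)-R(y)$ is an average of $b$ independent centered vectors of norm at most $2K\|x-y\|$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives

$$\mathbb P(|X_x-X_y|\ge t)\le\mathbb P(\|R(x)-R(y)\|\ge t)\le2\exp\left(-\frac{bt^2}{8K^2\|x-y\|^2}\right).$$

As $X_{p_1}=0$, the comparison fact yields $\mathbb E\max_SX_x\le CKw_b/\sqrt b$. This proves the first claim. Replacing one sample changes $Z$ by at most $2KD/b$, so the second claim is McDiarmid's inequality. $\square$

The following converse shows that Lipschitz functions can realize the whole width.

**Lemma 3.** *Let $S\subset\Omega$ be nonempty with $|S|\le2^B$, and let $s_1,\dots,s_B$ be independent uniform signs. There are $1$-Lipschitz functions $h_1,\dots,h_B$ on $S$ with*

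$$\mathbb E\max_{x\in S}\sum_is_ih_i(x)\ge\sqrt B\,\big(c\,w(S)-CD\big).$$

*Proof.* For nonempty $A\subset S$, let $\Phi(A)$ be the largest value of $\mathbb E\max_{x\in A}\sum_is_ih_i(x)$ over $1$-Lipschitz functions $h_i:S\to\mathbb R$. Adding constants to the $h_i$ does not change the expectation, so the largest value is attained by compactness. The function $\Phi$ is nonnegative and nondecreasing. It suffices to verify the growth condition with $\kappa=\sqrt B/8$.

Take $k,r,y_l,A_l$ as in that condition. Since $2^k\le|S|$, we have $k\le B$. Split $\{1,\dots,B\}$ into $k$ blocks of size at least $B/(2k)$. Let $\beta^1,\dots,\beta^{2^k}$ be the sign vectors that are constant on every block. Khintchine's inequality, applied to each block, gives

$$\mathbb E\max_l\langle s,\beta^l\rangle\ge\tfrac12\sqrt{Bk}.$$

Let $(h_i^l)_i$ attain $\Phi(A_l)$, normalized so that $h_i^l(y_l)=0$. Given a sign vector $s'$, define

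$$h_i(x)=\frac r4\beta_i^l+s_i'\,h_i^l(x)\qquad\text{for }x\in A_l.$$

Points in different sets $A_l$ are at least $7r/8$ apart, and their values differ by at most $r/2+r/8$. Thus $h_i$ is $1$-Lipschitz on the union, and it extends to a $1$-Lipschitz function on $S$.

Now draw $s'$ uniformly, and restrict the maximum to the set $A_l$ whose index maximizes $\langle s,\beta^l\rangle$. The vector $(s_is_i')_i$ is uniform and independent of $s$, hence independent of this index. Averaging over $s'$ gives

$$\Phi\Big(\bigcup_lA_l\Big)\ge\frac r8\sqrt{Bk}+\min_l\Phi(A_l),$$

as required. $\square$

The last lemma is a classical interpolation result.

**Lemma 4** (Wells, 1973). *Let $S\subset\mathbb R^d$ be finite, and let numbers $\varphi_x$ and vectors $g_x$ satisfy*

$$\varphi_y\le\varphi_x+\tfrac12\langle g_x+g_y,y-x\rangle+\tfrac14\|x-y\|^2-\tfrac14\|g_x-g_y\|^2\qquad\text{for all }x,y\in S.$$

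*Then there is a $1$-smooth function $\varphi$ on $\mathbb R^d$ with $\varphi(x)=\varphi_x$ and $\nabla\varphi(x)=g_x$ for all $x\in S$.*
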